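\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf On the identification of the $\mathit{AD}(1,n)$ model\\ from its stationary law}
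\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine diffusion $\mathit{AD}(1,n)$ consists of a Cox--Ingersoll--Ross factor $Y$ and an $n$-dimensional component $X$. In the subcritical case, we ask how much of its dynamics can be read from the stationary law of $X$ at a single instant, and we determine exactly when two models share this law. It fixes all the drift and diffusion coefficients up to the unit of time, the unit of $Y$, and an explicit space of infinitesimal rotations which is generically trivial. If the diffusion matrix is known and the drift matrix has real eigenvalues, as in the existing least squares theory, it fixes the whole drift, with no exceptional parameter. This fails for the Vasicek model as soon as $n\ge2$. We deduce an estimator based on unordered observations of $X$ alone, which is strongly consistent at every parameter and asymptotically normal at almost every parameter.
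\end{abstract}

\section{Introduction}

Affine diffusions are Markov processes whose Fourier--Laplace transform is the exponential of an affine function of the initial state, see Duffie, Filipovi\'c and Schachermayer \cite{DFS}. We consider the $\mathit{AD}(1,n)$ model of Ben Alaya, Dahbi and Fathallah \cite{BDF1,BDF2}, namely the solution in $[0,\infty)\times\R^n$ of
\begin{equation}\label{model}
\begin{cases}
\mathrm dY_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm dX_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,\big(\rho_{J1}\dd B_t^1+\rho_{JJ}\dd B_t^J\big).
\end{cases}
\end{equation}
Here $d=n+1$, $J=\{2,\ldots,d\}$, $B$ is a standard $d$-dimensional Brownian motion, and $\rho$ is a lower triangular $d\times d$ matrix with positive diagonal. The drift parameter $\tau=(a,b,m,\kappa,\theta)$ has $d^2+1$ components. We work in the subcritical case: $a,b>0$, $m,\kappa\in\R^n$, and the eigenvalues of the real $n\times n$ matrix $\theta$ have positive real parts. The process then converges in law to a random vector $(Y_\infty,X_\infty)$.

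Stationary laws of affine processes were studied in \cite{GK,JKR}. For the model \eqref{model}, with $\theta$ diagonalizable with positive eigenvalues, the paper \cite{BDF1} expresses the stationary law through a Riccati equation and studies the maximum likelihood estimator of $\tau$. The paper \cite{BDF2} gives a recursion for the stationary moments and proves the asymptotic normality of the conditional least squares estimator, following the treatment of $n=1$ by Bolyog and Pap \cite{BP}. All these estimators are built from increments. They require both $Y$ and $X$ to be recorded in chronological order, continuously or with a small known step, and the stationary law enters only through the asymptotic covariance.

We ask whether the formulas of \cite{BDF1,BDF2} for the stationary law can be inverted. Suppose that the factor $Y$ is hidden, and that the values of $X$ come without their dates, or from independent copies of the system. Only the law of $X_\infty$ is then available. \emph{Does this law determine the model?}

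For the Vasicek model, where $Y$ is constant, the answer is negative. The stationary law is Gaussian and leaves $n(n-1)/2$ parameters of $\theta$ free, even when the diffusion matrix is known. Identification is usually restored by structural restrictions on the drift, see Dettling et al.\ \cite{DHADH} for linear drifts and Schwank and Drton \cite{SD} for nonlinear ones. Hansen and Scheinkman \cite{HS} complement the marginal law by two-time moments. Guan et al.\ \cite{Guan} use marginals out of equilibrium, and show that generalized rotational symmetries are the obstruction for linear equations with additive noise.

The closest result known to us is due to Recke and Hansen \cite{RH}. They consider a fully observed Ornstein--Uhlenbeck process driven by a L\'evy process whose cumulant tensors of order $2$ and of some order $r\ge3$ are diagonal with non-zero diagonal entries. For a connected drift graph, they identify the drift up to scale outside a proper algebraic set, whose description they leave open. Their theorem does not apply to \eqref{model}: the noise of $X$ has dependent increments, its covariance is unrestricted, and the hidden factor enters both the drift and the volatility.

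In this paper, we answer the question for every $n$ and every subcritical parameter. Put $\eta=(b\mathbf I_n-\theta)\rho_{J1}-\rho_{11}\kappa$, $S_0=\rho_{JJ}\rho_{JJ}^\T$, $S_{j+1}=\theta S_j+S_j\theta^\T$ and
\begin{equation}\label{hintro}
\fh=\big\{K\in\R^{n\times n}:\ K\theta^j\eta=0\ \text{ and }\ KS_j+S_jK^\T=0\ \text{ for all }j\ge0\big\}.
\end{equation}
Theorem \ref{main} states that the law of $X_\infty$ determines $(\tau,\rho)$ up to three operations, each of which preserves it:
\begin{itemize}
\item a change of the unit of time;
\item a change of the unit of $Y$;
\item the addition to $\theta$ of an element of $\fh$, with a corresponding change of $m$ and $\kappa$.
\end{itemize}
The space $\fh$ is generically zero, and the third operation never connects two different matrices with real eigenvalues. Hence, in the subcritical setting of \cite{BDF2}, where $\rho$ is known and the eigenvalues of $\theta$ are real, \emph{the map from $\tau$ to the law of $X_\infty$ is injective} (Theorem \ref{known}). Theorems \ref{consistency} and \ref{normality} give the statistical consequences.

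The proof starts from two classical tools. One is the linearization of the Riccati equation, as used by Pitman and Yor \cite{PY} for squared Bessel processes. The other is the Liouville--Green expansion \cite{Olver}. They describe the characteristic function at high frequencies, but only along the flow of $\theta^\T$, which is unknown. We compare the expansions along two candidate flows by applying the Cayley--Hamilton theorem to their iterated commutators. This yields algebraic identities, and the parameters are recovered from the behavior of these identities on complex quadrics.

Section 2 contains the notation and a reduced form of the model. Section 3 studies the transform of the stationary law. Section 4 proves the identification theorems and Section 5 treats estimation. In the appendices, we show that finitely many moments suffice and we state the two probabilistic theorems that we quote.

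\section{Preliminary}

We write $\N=\{0,1,\ldots\}$, $\mathcal M_n$ for the real $n\times n$ matrices and $\norm{\cdot}$ for the Euclidean norm. A matrix is \emph{positive stable} if its eigenvalues have positive real parts. The letters $C,\varepsilon$ denote positive constants that may change between occurrences. A prime always refers to a second parameter, and a dot denotes a time derivative. A vector $h\in\R^n$ is identified with the linear form $h(u)=h^\T u$, and a symmetric matrix $Q$ with the quadratic form $Q(u)=u^\T Qu$, for $u\in\C^n$. For $n\ge2$, a positive definite quadratic form is irreducible in $\R[u]$, since it vanishes on no real hyperplane.

The \emph{reduced parameter} of \eqref{model} is $\omega=(\nu,\mu,g,h,Q,\Theta)$, where
\begin{equation}\label{reduced}
\nu=\frac{2a}{\rho_{11}^2},\quad
\mu=\theta^{-1}\Big(m-\frac{a\rho_{J1}}{\rho_{11}}\Big),\quad
g=\frac{\rho_{11}\rho_{J1}}{2b},\quad
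h=\frac{\rho_{11}\eta}{2b^2},\quad
Q=\frac{\rho_{11}^2S_0}{4b^2},\quad
\Theta=\frac\theta b .
\end{equation}
It ranges over the open set $\Omega$ where $\nu>0$, $Q$ is positive definite and $\Theta$ is positive stable. The map $(\tau,\rho)\mapsto(b,\rho_{11},\omega)$ is a bijection onto $(0,\infty)^2\times\Omega$. By substitution in \eqref{model}, the processes $\cY_t=2b\rho_{11}^{-2}Y_{t/b}$ and $\cX_t=X_{t/b}-\mu-g\cY_t$ satisfy
\begin{equation}\label{normal}
\mathrm d\cY_t=(\nu-\cY_t)\dd t+\sqrt{2\cY_t}\dd W^1_t,\qquad
\mathrm d\cX_t=(h\cY_t-\Theta\cX_t)\dd t+\sqrt{2\cY_t}\,Q^{1/2}\dd W^J_t,
\end{equation}
for a standard Brownian motion $W$. So $\omega$ describes the model up to the units of time and of $Y$. The change of coordinates $X\mapsto Q^{-1/2}X$ allows us to assume $Q=\mathbf I_n$ when convenient.

To $M\in\mathcal M_n$ we attach the \emph{linear vector field} $L_M\psi(u)=\frac{\mathrm d}{\mathrm ds}\psi(e^{sM^\T}u)|_{s=0}$. We have
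\[
L_Mh=Mh,\qquad L_MQ=MQ+QM^\T,\qquad [L_{M_1},L_{M_2}]=L_{[M_1,M_2]}.
\]
Let $\cU$ be the real unital algebra of differential operators generated by these fields. Its elements commute with dilations. For a linear vector field $A$, let $p_A$ be the monic characteristic polynomial of $\ad_A=[A,\cdot\,]$, acting on the space of linear vector fields. If $A=L_M$, its roots are the differences of eigenvalues of $M$. Throughout the paper,
\[
L=L_\Theta,\qquad u_s=e^{s\Theta^\T}u\quad(s\in\R),\qquad V(u)=h(u)+Q(u).
\]

\begin{lemma}\label{algebra}
Let $A,\tilde A$ be linear vector fields and let $Q$ be any positive definite quadratic form.
\begin{enumerate}
\item[(i)] There is $E\in\cU$ such that $p_A(A)\tilde A=EA$.
\item[(ii)] For a polynomial $\ell$, $\beta\in\R$ and $k\in\N$, the function $Q^{k-\beta}A^k(\ell Q^\beta)$ on $\R^n\setminus\{0\}$ is a polynomial, congruent to $\beta(\beta-1)\cdots(\beta-k+1)\,\ell\,(AQ)^k$ modulo $Q$.
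\item[(iii)] If $AQ\in\R Q$, the roots of $p_A$ lie in $i\R$.
\item[(iv)] If $n\ge2$ and $p_A(A)\sqrt Q=0$, then $AQ=0$.
\item[(v)] If $\psi\in\mathcal C^1(\R^n\setminus\{0\},\C)$ is positively homogeneous of negative degree and $L\psi=i\alpha\psi$ with $\alpha\in\R$, then $\psi=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $\ad_A^k\tilde A-A^k\tilde A\in\cU A$. Since $p_A(\ad_A)=0$, we get (i). Assertion (ii) is also an induction on $k$. If $A=L_M$ and $AQ=\gamma Q$, then $M-\frac\gamma2\mathbf I_n$ is similar to a skew-symmetric matrix, which gives (iii).

Under the hypothesis of (iv), assertion (ii) with $\beta=\frac12$ shows that $Q$ divides a power of $AQ$. By irreducibility, $AQ=\gamma Q$ with $\gamma\in\R$. Then $A\sqrt Q=\frac\gamma2\sqrt Q$, so $p_A(\gamma/2)=0$, and $\gamma=0$ by (iii). In (v), $|\psi(\xi_s)|$ is constant in $s$ and tends to $0$ as $s\to\infty$.
\end{proof}

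\begin{definition}
Let $\fh(\omega)=\{K\in\mathcal M_n:\ L_KL^jV=0\text{ for all }j\in\N\}$. We write $\omega\sim\omega'$ if
\[
(\nu,\mu,g,h,Q)=(\nu',\mu',g',h',Q')\qquad\text{and}\qquad\Theta'-\Theta\in\fh(\omega).
\]
We denote by $\Omega_*$ the set of $\omega\in\Omega$ such that $\tr(\Theta K)=0$ for all $K\in\fh(\omega)$.
\end{definition}

The space $\fh(\omega)$ is the one in \eqref{hintro}. By the Cayley--Hamilton theorem, only the indices $j<n(n+1)/2$ are needed to compute it.

\begin{lemma}\label{classes}
\begin{enumerate}
\item[(i)] $K\in\fh(\omega)$ if and only if $V(e^{s(\Theta+K)^\T}u)=V(u_s)$ for all $s,u$. In that case $\Theta+K$ is positive stable. The relation $\sim$ is an equivalence relation, and $\fh$ is constant on its classes.
\item[(ii)] Each class has exactly one element in $\Omega_*$. If the eigenvalues of $\Theta$ are real, then $\omega\in\Omega_*$.
\item[(iii)] $\fh(\omega)=\{0\}$ if $h,\Theta h,\ldots,\Theta^{n-1}h$ span $\R^n$, or if $Q^{-1}(\Theta Q+Q\Theta^\T)$ has $n$ distinct eigenvalues. In particular, this holds on an open subset of $\Omega$ of full Lebesgue measure.
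\end{enumerate}
\end{lemma}
\begin{proof}
Both conditions in (i) are equivalent to $(L+L_K)^jV=L^jV$ for all $j$. They imply $Q(e^{-s(\Theta+K)^\T}\xi)\to0$ as $s\to\infty$ for every real $\xi$, and the rest of (i) follows.

Now take $Q=\mathbf I_n$. The elements of $\fh(\omega)$ are skew-symmetric, so the form $\tr(K_1K_2)$ is negative definite on $\fh(\omega)$. This gives the first part of (ii). The map $K\mapsto[\Theta,K]$ preserves $\fh(\omega)$ and is skew for this form. If $\Theta$ has real eigenvalues, so has this map, and it therefore vanishes on $\fh(\omega)$. Thus $\Theta$ and $K\in\fh(\omega)$ are simultaneously triangularizable, and $\tr(\Theta K)\in\R\cap i\R=\{0\}$.

The first case of (iii) is clear. In the second, $K$ is skew-symmetric and commutes with $\Theta+\Theta^\T$, which has simple eigenvalues. Hence $K=0$.
\end{proof}

\section{Analysis of the stationary law}

\subsection{The Fourier--Laplace transform}

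The next proposition is a linearized form of the stationarity theorem of \cite{BDF1}. We include a proof, since $\Theta$ is not assumed to be diagonalizable.

\begin{proposition}\label{transform}
There is an entire function $f$ on $\C^n$, of finite order and real on $\R^n$, such that
\begin{equation}\label{feq}
L(L+1)f+Vf=0,\qquad f(0)=1.
\end{equation}
From any initial value, $(\cY_t,\cX_t)$ converges in law to the unique stationary law, given by
\begin{equation}\label{joint}
\E\exp(v\cY_\infty+u^\T\cX_\infty)=\big(Lf(u)+(1-v)f(u)\big)^{-\nu},\qquad(v,u)\in i\R^d.
\end{equation}
The expression in parentheses does not vanish, and the power is defined by continuity from the origin. In particular, with the entire function $D=Lf+(1-g)f$,
\begin{equation}\label{cf}
\varphi_\omega(\xi):=\E e^{i\xi^\T X_\infty}=\exp\big(i\mu(\xi)-\nu G(\xi)\big),\qquad\xi\in\R^n,
\end{equation}
where $G$ is the continuous logarithm of $\xi\mapsto D(i\xi)$ with $G(0)=0$. Equivalent parameters have the same $f$, $Lf$ and $D$.
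\end{proposition}
\begin{proof}
Let $\mathcal T\psi(u)=\int_0^\infty(1-e^{-s})(V\psi)(u_{-s})\dd s$ and $f=\sum_{k\ge0}(-\mathcal T)^k1$. Since
\[
|\mathcal T^k1(u)|\le\frac1{k!}\Big(\int_0^\infty|V(u_{-s})|\dd s\Big)^k\le\frac{C^k(\norm u+\norm u^2)^k}{k!},
\]
$f$ is entire of finite order. The function $F(s)=f(u_s)$ solves $F(s)=1-\int_{-\infty}^s(1-e^{t-s})V(u_t)F(t)\dd t$, hence
\begin{equation}\label{ode}
\frac{\mathrm d}{\mathrm ds}\big(e^s\dot F(s)\big)+e^sV(u_s)F(s)=0,
\end{equation}
which is \eqref{feq}. The series for $F$ involves only the function $s\mapsto V(u_s)$. So the last assertion follows from Lemma \ref{classes}(i).

Let $\cK_t$ be as in Theorem \ref{affine}. As $\dot\cK_t=(\cK_t-1)\cK_t+V(u_{-t})$ and $\Re\cK_t\le0$, we have
\begin{equation}\label{decay}
|\cK_t|\le e^{-t}|v|+\int_0^te^{s-t}|V(u_{-s})|\dd s\le Ce^{-\varepsilon t},
\end{equation}
locally uniformly in $(v,u)$. Thus the transform \eqref{affineformula} tends to the continuous function $\exp(\nu\int_0^\infty\cK_t\dd t)$. This gives the convergence in law, and the limit is stationary by the Feller property. By \eqref{feq} and the Riccati equation, the derivative of
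\[
t\longmapsto\exp\Big(-\int_0^t\cK_s\dd s\Big)\big(Lf(u_{-t})+(1-\cK_t)f(u_{-t})\big)
\]
vanishes. Comparing $t=0$ with $t\to\infty$, we obtain \eqref{joint}. Taking $u=i\xi$ and $v=ig(\xi)$ gives \eqref{cf}.
\end{proof}

\subsection{Asymptotic behavior of the transform}

On $\R^n\setminus\{0\}$, define smooth functions $w_j$, positively homogeneous of degree $-j$, by
\begin{equation}\label{wj}
w_{-1}=\sqrt Q,\quad w_0=-\frac12-\frac{LQ}{4Q}-\frac{ih}{2\sqrt Q},\quad
2\sqrt Q\,w_j=-(L+1)w_{j-1}-\sum_{k=0}^{j-1}w_kw_{j-1-k}\quad(j\ge1).
\end{equation}
Let $\Psi_0=\log(\sqrt Q-ig)$, with the principal branch. For $j\ge1$, let $\Psi_j$ be the part of degree $-j$ of the formal series
\begin{equation}\label{Psij}
\log\Big(1+\frac{(1+w_0)+w_1+w_2+\cdots}{\sqrt Q-ig}\Big).
\end{equation}
Put $q_{-1}=\sqrt Q$ and $q_j=w_j+L\Psi_j$ for $j\ge0$, so that $q_j$ has degree $-j$. Finally, we introduce the norm
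\[
H(\xi)=\int_0^\infty\sqrt{Q(\xi_{-s})}\dd s.
\]
It satisfies $LH=\sqrt Q$ along the flow, and therefore in the sense of distributions.

\begin{proposition}\label{wkb}
For $\xi\in\R^n$, we have $G(t\xi)/t\to H(\xi)$ as $t\to+\infty$. For every $k\in\N$,
\[
LG(\xi)=\sum_{j=-1}^kq_j(\xi)+O(\norm\xi^{-k-1}),\qquad\text{as }\norm\xi\to\infty.
\]
\end{proposition}
\begin{proof}
For $\xi\ne0$ and $F(s)=f(i\xi_s)$, multiply \eqref{ode} by $\overline F$ and integrate. This gives
\[
\dot F(0)\overline{F(0)}=\int_{-\infty}^0e^s\big(|\dot F|^2+(Q-ih)(\xi_s)|F|^2\big)\dd s,
\]
whose real part is positive. Hence $f(i\xi)\ne0$. The function $w(\xi)=(Lf/f)(i\xi)$ is smooth on $\R^n$ and satisfies
\[
\Re w\ge0,\qquad w(0)=0,\qquad Lw+w^2+w=Q-ih.
\]
Let $S=\sum_{j=-1}^kw_j$ and $\delta=w-S$. By \eqref{wj}, $LS+S^2+S-Q+ih=O(H^{-k})$ at infinity. So
\begin{equation}\label{delta}
L\delta=-(w+S+1)\delta+O(H^{-k}),
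\end{equation}
and $\Re(w+S+1)\ge\varepsilon H$ for large $H$. The function $y=H^{2k+2}|\delta|^2$ therefore satisfies
\[
Ly\le(C-\varepsilon H)y+CH\sqrt y
\]
for large $H$. Thus there is $C_0$ such that $Ly<0$ whenever $H\ge C_0$ and $y\ge C_0$. Along the flow, $H$ increases, and each point of $\{H\ge C_0\}$ is reached from the compact set $\{H=C_0\}$. Hence $y$ is bounded on $\{H\ge C_0\}$. This gives $\delta=O(H^{-k-1})$, and then $L\delta=O(H^{-k})$ by \eqref{delta}. As $k$ is arbitrary, $w$ and $Lw$ have the asymptotic expansions $\sum w_j$ and $\sum Lw_j$.

Put $\chi=w+1-ig=D(i\,\cdot)/f(i\,\cdot)$. Since $\Re\chi\ge1$,
\[
G(\xi)=\int_0^\infty w(\xi_{-s})\dd s+\log\chi(\xi),\qquad LG=w+\frac{L\chi}\chi.
\]
The leading term $\sqrt Q-ig$ of $\chi$ does not vanish on $\R^n\setminus\{0\}$. Dividing the expansions, we get the second assertion. The first follows by dominated convergence, because $|w(\xi)|\le C\norm\xi$ on $\R^n$.
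\end{proof}

\begin{lemma}\label{zeros}
For $\xi\in\R^n\setminus\{0\}$, the entire function $z\mapsto D(z\xi)$ has at least one zero, and all its zeros are real and simple.
\end{lemma}
\begin{proof}
If it had no zero, it would be the exponential of a polynomial, by Hadamard's theorem. Then $\Re G(t\xi)$ would be a polynomial in $t$. This is impossible, as it is equivalent to $H(\xi)|t|$ when $t\to\pm\infty$.

Let $F(s)=f(z\xi_s)$, so that $D(z\xi)=\dot F(0)+(1-zg(\xi))F(0)$, and suppose $D(z\xi)=0$. Multiplying \eqref{ode} by $\overline F$ and integrating over $(-\infty,0]$, we obtain $c_2z^2+c_1z=c_0$, where
\[
c_2=\int e^sQ(\xi_s)|F|^2,\qquad c_1=g(\xi)|F(0)|^2+\int e^sh(\xi_s)|F|^2,\qquad c_0=|F(0)|^2+\int e^s|\dot F|^2.
\]
Since $c_1$ is real and $c_0,c_2>0$, the number $z$ is real and $2c_2z+c_1\ne0$. In particular $F$ is real. Differentiating \eqref{ode} in $z$ gives
\[
\frac{\mathrm d}{\mathrm ds}\Big(e^s\big(F\,\partial_z\dot F-\dot F\,\partial_zF\big)\Big)=-e^s(h+2zQ)(\xi_s)F^2.
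\]
We integrate and use $\dot F(0)=-(1-zg(\xi))F(0)$. The result is $F(0)\,\partial_zD(z\xi)=-(2c_2z+c_1)\ne0$.
\end{proof}

\section{Identification based on the stationary law}

In Subsections 4.1 to 4.3, we fix $\omega,\omega'\in\Omega$ such that $\varphi_\omega=\varphi_{\omega'}$. Our aim there is to prove that $\Theta'-\Theta\in\fh(\omega)$. After a common step, we distinguish two cases, according to whether the flow of $L$ is conformal for $Q$, that is, whether $LQ\in\R Q$.

\subsection{Identification of $\nu$, $\mu$ and $Q$}

\begin{lemma}\label{compat}
We have $\nu=\nu'$, $\mu=\mu'$, $D=D'$ and $H=H'$. Moreover, for $E_1,E_2\in\cU$,
\begin{equation}\label{compatibility}
E_1L=E_2L'\quad\Longrightarrow\quad E_1q_j=E_2q_j'\quad\text{for all }j\ge-1.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\xi\ne0$. By \eqref{cf} and analytic continuation, the meromorphic function $\mu(\xi)-\nu\,\partial_zD(z\xi)/D(z\xi)$ is the same for both parameters. By Lemma \ref{zeros}, it has a pole, whose residue is both $-\nu$ and $-\nu'$. So $\nu=\nu'$ and $i(\mu-\mu')=\nu(G-G')$. Evaluating at $t\xi$, dividing by $t$ and letting $t\to\infty$, we get $i(\mu-\mu')=\nu(H-H')$. One side is imaginary and the other is real, so both vanish. Hence $G=G'$ and $D=D'$.

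Now apply $E_1L=E_2L'$ to $G(t\,\cdot)$ and integrate against a test function supported in $\R^n\setminus\{0\}$. Move $E_1,E_2$ onto the test function, insert the expansions of Proposition \ref{wkb}, and compare the powers of $t$. This proves \eqref{compatibility}.
\end{proof}

Let $\mathsf K$ be the identity component of the compact group of linear isometries of the norm $H$. We view its Lie algebra $\fk$ as a space of linear vector fields. Thus $A\in\fk$ if and only if $AH=0$ in the sense of distributions. By Lemma \ref{algebra}(i), we can fix $E\in\cU$ such that, with $p=p_{L'}$,
\begin{equation}\label{CH}
p(L')L=EL',\qquad\text{and hence}\qquad p(L')q_j=Eq_j'\quad(j\ge-1).
\end{equation}

\begin{proposition}\label{first}
We have $Q=Q'$ and $L'-L\in\fk$. Every $A\in\fk$ satisfies $AQ=0$ and $[L,A]\in\fk$.
\end{proposition}
\begin{proof}
We first show that $Q'=c^2Q$ for some $c>0$. This is trivial for $n=1$, so let $n\ge2$. By \eqref{CH}, $p(L')\sqrt Q=E\sqrt{Q'}$. Since $\Theta'$ is positive stable, $L'Q\ne0$. So the left-hand side is not zero, by Lemma \ref{algebra}(iv). The two sides are real rational multiples of $\sqrt Q$ and $\sqrt{Q'}$, respectively. Hence $Q'/Q$ is the square of a rational function, and it is constant by irreducibility.

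Next, let $A\in\fk$. If $n=1$, then $A=0$. If $n\ge2$, write $p_A(A)L=E_1A$ and apply both sides to $H$. We get $p_A(A)\sqrt Q=0$, hence $AQ=0$. Consequently $[L,A]H=L(AH)-A\sqrt Q=0$, that is, $[L,A]\in\fk$.

The field $A_0=L'-cL$ belongs to $\fk$, since $A_0H=\sqrt{Q'}-c\sqrt Q=0$. It remains to prove that $c=1$. Let $\mathsf M\psi(\xi)=\int_{\mathsf K}\psi(k\xi)\dd k$ be the average for the Haar probability measure. Then $\mathsf MA_0=0$. Since $[L,\fk]\subset\fk$, the flow of $L$ normalizes $\mathsf K$ and preserves its Haar measure, so $\mathsf ML=L\mathsf M$. By Proposition \ref{wkb}, $A_0G=q_0'-cq_0+O(\norm\xi^{-1})$. Averaging and using homogeneity, we get $\mathsf M(q_0'-cq_0)=0$. On the other hand,
\[
\Re q_0=-\tfrac12+LR,\qquad\text{where }R=\tfrac12\log(Q+g^2)-\tfrac14\log Q.
\]
Thus $\Re(q_0'-cq_0)=\frac{c-1}2+A_0R'+cL(R'-R)$, and
\[
L\,\mathsf M(R'-R)=\frac{1-c}{2c}.
\]
The function $\mathsf M(R'-R)$ is continuous and homogeneous of degree zero, hence bounded. Its derivative along the flow cannot be a non-zero constant. Therefore $c=1$.
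\end{proof}

\subsection{The non-conformal case}

\begin{proposition}\label{nonconformal}
If $LQ\notin\R Q$, then $\Theta'-\Theta\in\fh(\omega)$.
\end{proposition}
\begin{proof}
Here $n\ge2$, and $L'Q=LQ$ by Proposition \ref{first}.

\emph{Step 1.} We claim that there are real linear forms $r,r'$ such that $r-h$ is annihilated by $\fk$ and
\begin{equation}\label{rr}
E_1L=E_2L'\quad\Longrightarrow\quad E_1\big(r/\sqrt Q\big)=E_2\big(r'/\sqrt Q\big).
\end{equation}
We start from
\[
\Im q_0=-\frac h{2\sqrt Q}+L\Im\Psi_0.
\]
If $g=g'$, then $\Psi_0=\Psi_0'$. These terms cancel in \eqref{compatibility}, and we take $r=h$, $r'=h'$.

Suppose now that $g\ne g'$. It is enough to show that $\sqrt Q\,L\Im\Psi_0$ is a linear form annihilated by $\fk$. Indeed, the same then holds for $\omega'$ by symmetry, and \eqref{rr} is the imaginary part of \eqref{compatibility} for $j=0$. The case $g=0$ is trivial, so let $g\ne0$. Put
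\[
\Sigma=Q+g^2,\qquad\Delta=Q\,(\sqrt Q+ig)(\sqrt Q-ig').
\]
By \eqref{CH} with $j=0$ and the relation $\Psi_0=\log\Sigma-\overline{\Psi_0}$,
\[
p(L')L\log\Sigma=p(L')L\big(\overline{\Psi_0}+\Psi_0'\big)+Ew_0'-p(L')w_0.
\]
The right-hand side lies in the ring $\C[\xi,\sqrt Q,\Delta^{-1}]$, which is stable under linear vector fields. Let $k=\deg p$. Multiply by $\Sigma^{k+1}$ and apply Lemma \ref{algebra}(ii) to $L\log\Sigma=(L\Sigma)\Sigma^{-1}$. For some $l\in\N$, we obtain
\[
\Delta^l\,(L\Sigma)\,(L'\Sigma)^k\in\Sigma\cdot\C[\xi,\sqrt Q].
\]
As $Q$ is not a square, $\C[\xi,\sqrt Q]$ is isomorphic to $\C[\xi,y]/(y^2-Q)$. So we may evaluate this relation at any $\zeta\in\C^n$ with $\Sigma(\zeta)=0$, giving $\sqrt Q$ the value $ig(\zeta)$. There, $\Delta=2g^3(g-g')$. Hence the real polynomial $g\,(g-g')(L\Sigma)(L'\Sigma)$ vanishes at all complex zeros of $\Sigma$. By the Nullstellensatz and the irreducibility of $\Sigma$ over $\R$, we have $L^*\Sigma=\gamma\Sigma$ for some $L^*\in\{L,L'\}$ and $\gamma\in\R$. This reads
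\[
LQ-\gamma Q=g\,(\gamma g-2L^*g).
\]
The left-hand side is non-zero by hypothesis, and is $\mathsf K$-invariant by Proposition \ref{first}. By unique factorization, the connected group $\mathsf K$ maps $g$ to positive multiples of $g$. Being compact, it fixes $g$. So $\fk$ annihilates $g$ and $\Sigma$, and also $Lg$, because $[L,\fk]\subset\fk$. In particular $L\Sigma=L'\Sigma=\gamma\Sigma$. As $\Im\Psi_0=-\arctan(g/\sqrt Q)$, we get
\[
\sqrt Q\,L\Im\Psi_0=\frac{g\,L\Sigma-2\Sigma\,Lg}{2\Sigma}=\frac\gamma2\,g-Lg,
\]
which proves the claim.

\emph{Step 2.} By \eqref{rr}, the formula
\[
\Gamma(E_1L+E_2L')=E_1(r/\sqrt Q)+E_2(r'/\sqrt Q)
\]
defines a $\cU$-linear map on the left ideal $\mathcal I=\cU L+\cU L'$. If $A\in\fk\cap\mathcal I$, then $[L,A]\in\fk\cap\mathcal I$ and
\begin{equation}\label{cocycle}
\Gamma([L,A])=L\,\Gamma(A)-\frac{Ar}{\sqrt Q}.
\end{equation}
Suppose that $A\in\fk\cap\mathcal I$ and $\Gamma(A)=\ell/\sqrt Q$, with $\ell$ a real linear form. We show that $\ell=0$. By \eqref{cocycle}, $\Gamma(\ad_L^jA)-L^j(\ell/\sqrt Q)$ is a sum of terms $L^l(\tilde\ell/\sqrt Q)$ with $l<j$ and $\tilde\ell$ linear. Let $k=\deg p_L$ and multiply the identity $\Gamma(p_L(\ad_L)A)=0$ by $Q^{k+1/2}$. Lemma \ref{algebra}(ii) shows that $Q$ divides $\ell\,(LQ)^k$. Since $Q$ does not divide $LQ$, we get $\ell=0$.

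We apply this to $A_j=\ad_L^j(L'-L)$. First, $\Gamma(A_0)=(r'-r)/\sqrt Q$, so $\Gamma(A_0)=0$. If $\Gamma(A_j)=0$, then $\Gamma(A_{j+1})=-A_jr/\sqrt Q$ by \eqref{cocycle}, so $A_jr=0$ and $\Gamma(A_{j+1})=0$. Thus $A_jr=0$ for all $j$. As $A_j\in\fk$ annihilates $r-h$ and $Q$, we obtain $A_jV=0$. Finally,
\[
(L'-L)L^jV=\sum_{l=0}^j(-1)^l\binom jlL^{j-l}A_lV=0,\qquad j\in\N.\qedhere
\]
\end{proof}

\subsection{The conformal case}

When $LQ\in\R Q$, differentiation along $L$ no longer raises the order of a pole on $\{Q=0\}$, and the previous argument gives no information. We use all the terms of the expansion instead.

\begin{proposition}\label{conformal}
If $LQ\in\R Q$, then $\Theta'-\Theta\in\fh(\omega)$.
\end{proposition}
\begin{proof}
For $n=1$, we have $\fk=\{0\}$ and $\Theta'=\Theta$. Let $n\ge2$ and $Q=\mathbf I_n$. By Proposition \ref{first}, $\Theta=\lambda\mathbf I_n+K$ and $\Theta'=\lambda\mathbf I_n+K'$, with $\lambda>0$ and $K,K'$ skew-symmetric. Put $h_s=e^{sK}h$ and $h_s'=e^{sK'}h'$. By Lemma \ref{classes}(i), it suffices to prove that $h_s=h_s'$ for all $s$.

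\emph{Step 1.} For $j\ge1$, we show that $Q$ divides $I_j-I_j'$, where $I_j$ is the real homogeneous polynomial
\[
I_j(u)=\int_0^\infty e^{-j\lambda s}h_s(u)^{j+1}\dd s.
\]
The function $G_j(\xi)=\Psi_j(\xi)-\int_0^\infty w_j(\xi_s)\dd s$ is smooth, has degree $-j$, and satisfies $LG_j=q_j$. By \eqref{CH}, $p(L')L(G_j-G_j')=0$. The roots of $p$ are imaginary by Lemma \ref{algebra}(iii). Applying Lemma \ref{algebra}(v) to each factor of $p(L')L$, we get $G_j=G_j'$.

We restrict this identity to the unit sphere. There, $w_0=-(1+\lambda+ih)/2$, and $L$ acts as $L_K-j\lambda$ on functions of degree $-j$. By induction from \eqref{wj}, $w_j$ coincides on the sphere with a polynomial of degree at most $j+1$, whose part of degree $j+1$ is $\beta_j(-ih)^{j+1}$. The coefficients satisfy $(1+\sum_{j\ge0}\beta_jx^{j+1})^2=1+x$, so $\beta_j=\binom{1/2}{j+1}\ne0$. By \eqref{Psij}, $\Psi_j$ coincides on the sphere with a sum of terms $P/(1-ig)^l$, where $l\le j$ and $P$ is a polynomial of degree at most $j$.

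Let $\Pi=(1-ig)^j(1-ig')^j$, of degree $k$, and let $\Pi_k$ be its leading form. It follows that $\Pi\,(G_j-G_j')$ coincides on the sphere with a polynomial of degree at most $k+j+1$, whose part of that degree is
\[
-\beta_j(-i)^{j+1}\,\Pi_k\,(I_j-I_j').
\]
This polynomial vanishes on the sphere, so it is a multiple of $Q-1$. Hence $Q$ divides $\Pi_k(I_j-I_j')$. Up to a non-zero constant, $\Pi_k$ is a possibly empty product of non-zero real linear forms. Therefore $Q$ divides $I_j-I_j'$.

\emph{Step 2.} By symmetry, we may assume $\norm h\ge\norm{h'}$ and $h\ne0$. Let $e_1=h/\norm h$, let $e_2$ be any unit vector orthogonal to $e_1$, and put $\zeta=e_1+ie_2$. Then $Q(\zeta)=0$. The analytic functions $x(s)=h_s(\zeta)/\norm h$ and $y(s)=h_s'(\zeta)/\norm h$ have modulus at most $1$ on $\R$, by Bessel's inequality, and $x(0)=1$. Step 1 gives
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda t}x(t/j)^{j+1}\dd t=\int_0^\infty e^{-\lambda t}y(t/j)^{j+1}\dd t,\qquad j\ge1.
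\end{equation}
We let $j\to\infty$, using dominated convergence. The left-hand side tends to $1/(\lambda-\alpha)$, where $\alpha=\dot x(0)\in i\R$. If $|y(0)|<1$, the right-hand side would tend to $0$. So $|y(0)|=1$, and the right-hand side is equivalent to $y(0)^{j+1}/(\lambda-\dot y(0)/y(0))$. Its convergence forces $y(0)=1$, and then $\dot y(0)=\alpha$.

Suppose that $x(s)-y(s)=\gamma s^k+O(s^{k+1})$ at $0$, with $\gamma\ne0$ and $k\ge2$. From $x^{j+1}-y^{j+1}=(x-y)\sum_{l=0}^jx^ly^{j-l}$, we see that
\[
j^{k-1}\big(x(t/j)^{j+1}-y(t/j)^{j+1}\big)
\]
is bounded by $Ct^k$ and tends to $\gamma t^ke^{\alpha t}$. Then \eqref{laplace} yields $\gamma\,k!/(\lambda-\alpha)^{k+1}=0$, a contradiction. Hence $x=y$. The real vector $h_s-h_s'$ is thus orthogonal to $e_1$ and to every choice of $e_2$, so it is zero.
\end{proof}

\subsection{The identification theorems}

\begin{theorem}\label{main}
Consider two subcritical $\mathit{AD}(1,n)$ models, with reduced parameters $\omega$ and $\omega'$. The following assertions are equivalent:
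\begin{enumerate}
\item[(i)] $X_\infty$ has the same law in both models;
\item[(ii)] $(2b\rho_{11}^{-2}Y_\infty,X_\infty)$ has the same law in both models;
\item[(iii)] $(\nu,\mu,g,h,Q)=(\nu',\mu',g',h',Q')$ and $\Theta'-\Theta\in\fh(\omega)$.
\end{enumerate}
They imply $\omega=\omega'$ if $\fh(\omega)=\{0\}$, or if $\theta$ and $\theta'$ both have real eigenvalues.
\end{theorem}
\begin{proof}
By Proposition \ref{transform}, (iii) implies (ii), which implies (i). The last statement follows from Lemma \ref{classes}(ii).

Assume (i). By Lemma \ref{compat} and Propositions \ref{first} to \ref{conformal}, we know that $(\nu,\mu,Q)=(\nu',\mu',Q')$, $D=D'$ and $\Theta'-\Theta\in\fh(\omega)$. It remains to prove that $g=g'$ and $h=h'$. Replacing $\Theta$ by $\Theta'$ in $\omega$ does not change $D$, so we may assume $L=L'$.

Let $P=V+Lg-g+g^2$, a polynomial with quadratic part $\Sigma=Q+g^2$. From \eqref{feq} and $D=(L+1-g)f$, we get $(L+g)D=-Pf$. Eliminating $f$ between these two relations gives
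\[
L^2D+(1-R)\,LD+(V+2Lg-gR)\,D=0,\qquad R=\frac{LP}P.
\]
The same function $D$ satisfies the corresponding equation for $\omega'$. If $R\ne R'$, subtraction would show that $LD/D$ is a rational function. This is impossible, because $(LD/D)(it\xi)$ is equivalent to $|t|\sqrt{Q(\xi)}$ as $t\to\pm\infty$, for every real $\xi\ne0$. So $R=R'$ and, with $\delta=g-g'$,
\[
h-h'+2L\delta=R\,\delta.
\]
By \eqref{feq}, the linear term of $D$ at the origin is $-\Theta^{-1}h-g$. Since $D=D'$, we get $h-h'=-L\delta$. Hence $P\,L\delta=\delta\,LP$. The cubic terms of this identity give $L(\delta/\Sigma)=0$. As $\delta/\Sigma$ has degree $-1$, Lemma \ref{algebra}(v) gives $\delta=0$, and then $h=h'$.
\end{proof}

We now treat $\rho$ as known, as is done in \cite{BDF1,BDF2}.

\begin{theorem}\label{known}
Fix $\rho$. Two subcritical drift parameters $\tau$ and $\tau'$ give the same law to $X_\infty$ if and only if, for some $K$ in the space \eqref{hintro},
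\[
a'=a,\qquad b'=b,\qquad\theta'=\theta+K,\qquad\kappa'=\kappa-\frac{K\rho_{J1}}{\rho_{11}},\qquad m'=m+K\mu.
\]
In particular, the map from $\tau$ to the law of $X_\infty$ is injective on the set where $a,b>0$ and the eigenvalues of $\theta$ are real and positive.
\end{theorem}
\begin{proof}
For fixed $\rho$, the equality $Q=Q'$ in \eqref{reduced} means $b=b'$. The other conditions of Theorem \ref{main}(iii) then translate into the displayed ones, with $K=b(\Theta'-\Theta)$. If both spectra are real, then $K=0$ by the same theorem.
\end{proof}

\begin{remark}
By Theorem \ref{main}(ii), the joint law of $(Y_\infty,X_\infty)$ contains only one more number than the law of $X_\infty$, namely the scale $\rho_{11}^2/(2b)$ of $Y$. For instance, the law of $X_\infty$ always decides whether the Feller condition $\nu\ge1$ holds and whether $\rho_{J1}=0$.
\end{remark}

\begin{remark}
The space $\fh$ can be non-zero. If $\theta$ and $S_0$ are multiples of $\mathbf I_n$ and $\eta=0$, it consists of all skew-symmetric matrices. In the Vasicek model, an ambiguity of this size occurs at every parameter. Indeed, if $\Sigma_\infty$ is the stationary covariance, one may add to $\theta$ any $K$ with $K\Sigma_\infty+\Sigma_\infty K^\T=0$, and adjust $m$. Restricting to real eigenvalues does not remove it, since simple real eigenvalues remain real for small $K$.
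\end{remark}

\section{Estimation based on unordered observations}

We observe $X^{(1)},\ldots,X^{(N)}$ under one of two schemes:
\begin{enumerate}
\item[(S1)] the $X^{(k)}$ are independent copies of $X_\infty$;
\item[(S2)] the process \eqref{model} is stationary and $X^{(k)}=X_{t_k}$, for unknown deterministic times with $\inf_k(t_{k+1}-t_k)>0$.
\end{enumerate}
We use a least squares fit of the empirical characteristic function, a method studied by Heathcote \cite{Heathcote}. It does not depend on the order of the observations. Let $\mathbb H$ be the space of complex square integrable functions on the unit ball of $\R^n$, viewed as a real Hilbert space, and put
\[
\hat\varphi_N(\xi)=\frac1N\sum_{k=1}^Ne^{i\xi^\T X^{(k)}}.
\]
By the Tarski--Seidenberg theorem \cite{BCR}, $\Omega_*$ is a finite union of sets defined by polynomial equalities and strict inequalities. Replace each inequality $P>0$ by $P\ge1/j$ and add the constraint $\norm\omega\le j$. After discarding empty sets, this gives compact semialgebraic sets $\Omega_1\subset\Omega_2\subset\cdots$ with union $\Omega_*$. Let $j_N$ be the smallest $j$ such that
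\[
\min_{\tilde\omega\in\Omega_j}\norm{\hat\varphi_N-\varphi_{\tilde\omega}}_{\mathbb H}\le N^{-1/6},
\]
with $j_N=1$ if there is none. The estimator $\hat\omega_N$ is a measurable minimizer of this distance over $\Omega_{j_N}$.

\begin{lemma}\label{ecf}
The map $(\omega,\xi)\mapsto\varphi_\omega(\xi)$ is real analytic on $\Omega\times\R^n$. Under (S1) or (S2), we have $\E\norm{\hat\varphi_N-\varphi_\omega}_{\mathbb H}^2\le C/N$, and $N^{1/6}\norm{\hat\varphi_N-\varphi_\omega}_{\mathbb H}\to0$ almost surely.
\end{lemma}
\begin{proof}
The series defining $f$ converges locally uniformly for complex $(u,h,Q,\Theta)$ with $\Theta$ positive stable. Since $D(i\xi)\ne0$, the first assertion follows from \eqref{cf}.

The variance bound is clear under (S1). Under (S2), the stationary law has finite moments of all orders, because \eqref{joint} is analytic at the origin. We use \eqref{affineformula}, \eqref{decay} and the inequality $|e^{z_1}-e^{z_2}|\le|z_1-z_2|$, valid for $\Re z_1,\Re z_2\le0$. They give, for $\norm\xi\le1$,
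\begin{equation}\label{mixing}
\big|\E(e^{i\xi^\T X_t}\mid Y_0,X_0)-\varphi_\omega(\xi)\big|\le Ce^{-\varepsilon t}(1+Y_0+\norm{X_0}).
\end{equation}
So the covariances decay geometrically, and the variance bound follows.

Consequently $\mathbb P(\norm{\hat\varphi_N-\varphi_\omega}_{\mathbb H}>N^{-1/5})\le CN^{-3/5}$, which is summable along $N=k^2$. For $k^2\le N<(k+1)^2$, we have $\norm{\hat\varphi_N-\hat\varphi_{k^2}}_{\mathbb H}\le C/k$. We conclude by the Borel--Cantelli lemma.
\end{proof}

\subsection{Consistency of the estimator}

\begin{theorem}\label{consistency}
Let $\omega\in\Omega$, and let $\omega_*$ be the element of $\Omega_*$ equivalent to $\omega$. Under (S1) or (S2), $\hat\omega_N\to\omega_*$ almost surely. We have $\omega_*=\omega$ if $\theta$ has real eigenvalues or if $\fh(\omega)=\{0\}$.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, Lemma \ref{classes}(ii) and analyticity in $\xi$, the continuous map $\tilde\omega\mapsto\varphi_{\tilde\omega}\in\mathbb H$ is injective on $\Omega_*$. Let $j_0$ be the first index with $\omega_*\in\Omega_{j_0}$. For $j<j_0$, the function $\varphi_\omega=\varphi_{\omega_*}$ lies at a positive distance from the image of $\Omega_j$. By Lemma \ref{ecf}, almost surely $j_N=j_0$ for large $N$. For such $N$,
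\begin{equation}\label{twice}
\norm{\varphi_{\hat\omega_N}-\varphi_\omega}_{\mathbb H}\le2\norm{\hat\varphi_N-\varphi_\omega}_{\mathbb H}\longrightarrow0.
\end{equation}
A continuous injection of the compact set $\Omega_{j_0}$ has a continuous inverse, so $\hat\omega_N\to\omega_*$. The last assertion is contained in Lemma \ref{classes}(ii).
\end{proof}

\subsection{Asymptotic behavior of the estimator}

Let $\Phi_\omega$ be the differential of $\omega\mapsto\varphi_\omega\in\mathbb H$ and let $\Phi_\omega^*$ be its adjoint. When $\Phi_\omega$ is injective, define the bounded function
\[
\psi(x)=(\Phi_\omega^*\Phi_\omega)^{-1}\Phi_\omega^*\big(\xi\mapsto e^{i\xi^\T x}-\varphi_\omega(\xi)\big),\qquad x\in\R^n.
\]

\begin{theorem}\label{normality}
For Lebesgue almost every $\omega\in\Omega$, the map $\Phi_\omega$ is injective and, under (S1) or (S2),
\[
\sqrt N(\hat\omega_N-\omega)=\frac1{\sqrt N}\sum_{k=1}^N\psi(X^{(k)})+o_{\mathbb P}(1)=O_{\mathbb P}(1).
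\]
Under (S1), this vector converges in distribution to $\mathcal N\big(0,\E[\psi(X_\infty)\psi(X_\infty)^\T]\big)$. It also has a centered Gaussian limit under (S2) with equidistant times, whatever the step.
\end{theorem}
\begin{proof}
The function $\det(\Phi_\omega^*\Phi_\omega)$ is real analytic. Suppose that it vanishes on a non-empty open set. By Lemma \ref{classes}(iii), there is a smaller open set, contained in $\Omega_*$, on which $\Phi_\omega$ has constant rank and a non-trivial kernel. Then $\varphi_\omega$ is constant along an integral curve of a smooth non-vanishing section of this kernel. This contradicts the injectivity on $\Omega_*$. So $\Phi_\omega$ is injective almost everywhere.

The boundary of a semialgebraic set has measure zero. Hence almost every $\omega$ also equals $\omega_*$ and is interior to $\Omega_{j_0}$. Fix such an $\omega$. Almost surely, for large $N$, the estimator is an interior minimizer, so that
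\[
\Phi_{\hat\omega_N}^*(\hat\varphi_N-\varphi_{\hat\omega_N})=0.
\]
By consistency, the injectivity of $\Phi_\omega$, \eqref{twice} and Lemma \ref{ecf}, we have $\hat\omega_N-\omega=O_{\mathbb P}(N^{-1/2})$. A Taylor expansion of the last equation gives the stated representation.

Under (S1), the classical central limit theorem applies. Under (S2) with step $\Delta$, the chain $(Y_{t_k},X_{t_k})$ has a unique invariant law by Proposition \ref{transform}, so it is ergodic. By \eqref{mixing}, the series $\sum_{k\ge0}\E(\psi(X_{k\Delta})\mid Y_0,X_0)$ converges in $\mathrm L^2$. Its sum solves the Poisson equation in Theorem \ref{GL}, and we conclude by the Cram\'er--Wold device.
\end{proof}

\begin{remark}
If $\rho$ is known, the same construction can be carried out on the set of drifts $\tau$ whose reduced parameter lies in $\Omega_*$. The proofs are unchanged, with Theorem \ref{known} in place of Theorem \ref{main}. The resulting estimator of $\tau$ is strongly consistent whenever $\theta$ has real positive eigenvalues, and the conclusions of Theorem \ref{normality} hold for almost every subcritical $\tau$. In either setting, we do not claim the rate $\sqrt N$ at every parameter.
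\end{remark}

\appendix
\section{Moment results}

The appendix of \cite{BDF2} computes the stationary moments from the parameters. The following proposition is a converse. Its proof gives no explicit value for $k_n$.

\begin{proposition}
For each $n\ge1$, there is an integer $k_n$ with the following property. For all $\omega,\omega'\in\Omega$, the moments of $X_\infty$ of order at most $k_n$ coincide if and only if $\omega\sim\omega'$.
\end{proposition}
\begin{proof}
By \eqref{feq}, the homogeneous parts of $f$ satisfy $f_0=1$ and
\[
L(L+1)f_k=-hf_{k-1}-Qf_{k-2},\qquad k\ge1,
\]
with $f_{-1}=0$. On homogeneous polynomials of degree $k\ge1$, the eigenvalues of $L$ have positive real parts. So the coefficients of $f_k$ are rational functions of $\omega$ whose denominators do not vanish on $\Omega$. By \eqref{cf}, the same is true of each moment $M_\alpha(\omega)=\E X_\infty^\alpha$, $\alpha\in\N^n$.

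By Hilbert's basis theorem, the ideal of $\R[\omega,\omega']$ generated by the numerators of the differences $M_\alpha(\omega)-M_\alpha(\omega')$ is generated by finitely many of them. Let $k_n$ be the largest order among these. If the moments agree up to order $k_n$, they all agree. Then $\varphi_\omega=\varphi_{\omega'}$ by analyticity, and $\omega\sim\omega'$ by Theorem \ref{main}. The converse is part of the same theorem.
\end{proof}

\section{About the affine transform and a limit theorem}

The first statement is the affine transform formula \cite[Theorem 2.7]{DFS}, written for \eqref{normal}.

\begin{theorem}\label{affine}
The solution of \eqref{normal} is a Feller process. For $v\in\C$ with $\Re v\le0$ and $u\in i\R^n$, the equation
\[
\dot\cK_t=\cK_t^2-\cK_t+V(u_{-t}),\qquad\cK_0=v,
\]
has a unique solution on $[0,\infty)$. It satisfies $\Re\cK_t\le0$ and
\begin{equation}\label{affineformula}
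\E\big(e^{v\cY_t+u^\T\cX_t}\mid\cY_0,\cX_0\big)=\exp\Big(\nu\int_0^t\cK_s\dd s+\cK_t\cY_0+u_{-t}^\T\cX_0\Big).
\end{equation}
\end{theorem}

The second is the central limit theorem of Gordin and Lif\v sic \cite{GL}.

\begin{theorem}\label{GL}
Let $(\zeta_k)$ be a stationary ergodic Markov chain with transition operator $\mathcal P$ and invariant law $\pi$. If $\psi=\chi-\mathcal P\chi$ for a real function $\chi\in\mathrm L^2(\pi)$, then $N^{-1/2}\sum_{k=1}^N\psi(\zeta_k)$ converges in distribution to $\mathcal N\big(0,\pi(\chi^2)-\pi((\mathcal P\chi)^2)\big)$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{BDF1} M. Ben Alaya, H. Dahbi and H. Fathallah. Asymptotic properties of $AD(1,n)$ model and its maximum likelihood estimator. arXiv:2303.08467, 2023.
\bibitem{BDF2} M. Ben Alaya, H. Dahbi and H. Fathallah. On conditional least squares estimation for the $AD(1,n)$ model. arXiv:2406.07653, 2024.
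\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BP} B. Bolyog and G. Pap. On conditional least squares estimation for affine diffusions based on continuous time observations. arXiv:1703.02376, 2017.
\bibitem{DHADH} P. Dettling, R. Homs, C. Am\'endola, M. Drton and N. R. Hansen. Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023. arXiv:2209.03835.
\bibitem{DFS} D. Duffie, D. Filipovi\'c and W. Schachermayer. Affine processes and applications in finance. \emph{Ann. Appl. Probab.}, 13:984--1053, 2003.
\bibitem{GK} P. Glasserman and K.-K. Kim. Moment explosions and stationary distributions in affine diffusion models. \emph{Math. Finance}, 20:1--33, 2010.
\bibitem{GL} M. I. Gordin and B. A. Lif\v sic. The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.}, 19:392--394, 1978.
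\bibitem{Guan} V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. \emph{J. Mach. Learn. Res.}, 27, 2026. arXiv:2410.22729.
\bibitem{HS} L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63:767--804, 1995.
\bibitem{Heathcote} C. R. Heathcote. The integrated squared error estimation of parameters. \emph{Biometrika}, 64:255--264, 1977.
\bibitem{JKR} P. Jin, J. Kremer and B. R\"udiger. Existence of limiting distribution for affine processes. \emph{J. Math. Anal. Appl.}, 486, 2020.
\bibitem{Olver} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{PY} J. Pitman and M. Yor. A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete}, 59:425--457, 1982.
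\bibitem{RH} C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.
\bibitem{SD} R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.
\end{thebibliography}

\end{document}
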